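# The Price of Inexact Noise: Lower Bounds for LABO and GP-UCB under a Correct Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-Accelerated Bayesian Optimization (LABO) comes with a regret bound of order $\sqrt{T\beta_T\Psi_T}$, where $\Psi_T$ is the information gain and the confidence parameter $\beta_T$ is stated to be logarithmic. We determine when a logarithmic parameter is enough in the worst case over priors. We study sequential LABO with a known, correct Gaussian process prior, Gaussian LLM noise and i.i.d. sub-Gaussian experimental noise.

On finite domains, a logarithmic parameter is enough if and only if the LLM is noiseless and the experimental noise is Gaussian with exactly the assumed variance. In every other case the parameter must be of order $\Psi_T$, up to logarithms. For $n$ points, prior variances at most $n$ and $T\ge\mathrm{poly}(n)$, the worst-case regret of the best constant parameter jumps from $\tilde O(\sqrt{nT})$ to $\tilde\Theta(n\sqrt T)$.

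The failure can also be permanent. Suppose the surrogate overstates the noise variance by any amount and the LLM noise is small. For each logarithmic schedule with a large enough initial value, we construct a smooth prior on $[0,1]$ with polylogarithmic information gain on which regret is linear forever. All lower bounds include ordinary GP-UCB as a special case.

## 1 Introduction

When experiments are expensive, Bayesian optimization (BO) uses a probabilistic surrogate to decide which ones to run. LABO (Chen et al., 2026) adds a large language model (LLM) as a cheap second source. It fits one Gaussian process (GP) to the LLM's predictions and another to the residuals of real experiments. An upper confidence bound selects the next point, and a gate decides whether that point receives an experiment.

LABO's guarantee appears in two forms. Theorem 5.1 of Chen et al. takes $\beta_T=O(\log T)$. Their appendix version, Theorem A.10, allows any sub-Gaussian noise and takes $\beta_T$ of the order of the information gain. The resulting bounds differ by a factor of about $\sqrt{\Psi_T}$. Since the objective is drawn from the surrogate's own prior, one might expect that factor to be an artifact of the proof.

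> *If the prior is correct, for which noise can LABO's confidence parameter be lowered from the information gain to a logarithm?*

In the worst case over priors, exactly one noise model allows it. Replacing $N(0,1)$ noise by fair $\pm1$ coin flips breaks the logarithmic guarantee. So does making the experiments more accurate than the surrogate assumes. So does any Gaussian noise in the LLM's answers, even when every variance is specified correctly.

We prove three results in the model of Section 3.

1. **Every inexact noise model fails.** For every large $\beta$ there is a prior on $O(\beta)$ points, with variances $O(\beta)$, on which LABO with parameter $\beta$ has linear regret (Theorem 1).
2. **Logarithmic growth does not repair the failure.** If the noise variance is overstated and the LLM noise is small, each schedule $\beta_1+a\log t$ with large $\beta_1$ fails forever on a smooth one-dimensional prior with $\Psi_T=O(\log^9T)$ (Theorem 2).
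3. **The price is sharp up to logarithms.** On finite domains and at long horizons, a parameter of order $\Psi_T$ times a logarithm always suffices, and the resulting worst-case regret cannot be improved by another constant parameter (Theorem 3 and Corollary 4).

## 2 Related Work

Two lines of work bear on the question.

**Upper bounds for GP-UCB.** Srinivas et al. (2010) justify a logarithmic parameter under a correct prior and correctly specified Gaussian noise. Later refinements keep both assumptions (Iwazaki, 2025; Zheng, 2026). For sub-Gaussian noise and a fixed function of bounded RKHS norm, self-normalized bounds give a parameter of order $\Psi_T$ (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017). Theorem 3 adapts these arguments to LABO and to GP sample paths.

**Failures caused by adaptive sampling.** Adaptively collected means are biased (Nie et al., 2018), and fixed-design confidence widths can fail for specially chosen adaptive designs (Lattimore, 2023). For fixed objectives, Ben Yahmed et al. (2026) give a polytope on which LinUCB with a small radius has linear regret. Wang and Zhang (2023) show that polynomially large parameters cause over-exploration.

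The closest work is Hamidi and Bayati (2020). They make linear Thompson sampling fail for exponentially many rounds in the dimension, using either a Gaussian variance mismatch with changing action sets or a wrong prior with a fixed action set. We borrow their idea of creating a bias with three queries and summing it over independent blocks.

Our setting keeps the prior correct and the domain fixed, so an optimistic algorithm must collect the misleading data by its own choices. We also treat every sub-Gaussian law, including those with the correct variance, and we obtain failure at all horizons on one instance.

## 3 Preliminary

**KOH model.** Following Kennedy and O'Hagan (2000), let $f_R=\rho f_L+\delta$, where $f_L\sim\mathcal{GP}(0,k_L)$ and $\delta\sim\mathcal{GP}(0,k_\delta)$ are independent. The kernels are known and positive semidefinite. The factor $\rho\neq0$ is known, and we rescale so that $\rho=1$. Put $k_R=k_L+k_\delta$.

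**Observations.** An LLM query returns $y_L=f_L(x)+\eta$, with $\eta\sim N(0,s^2)$ and $s\ge0$. An experiment returns $y_R=f_R(x)+\varepsilon$, where $\varepsilon$ has a centered sub-Gaussian law $\nu$ with variance $\sigma_\varepsilon^2$. All noise variables are independent of each other and of the two processes.

**LABO.** GP regression on the values $y_L$, with noise variance $s^2$, gives $(\mu_L,\sigma_L^2)$. GP regression on the residuals $y_R-y_L$, with a working noise variance $\lambda>0$, gives $(\mu_\delta,\sigma_\delta^2)$. Set
$$\mu_R=\mu_L+\mu_\delta,\qquad \sigma_R^2=\sigma_L^2+\sigma_\delta^2,\qquad p_\Delta=\sigma_\delta^2/\sigma_R^2,$$
with $0/0=0$. Round $t$ selects a maximizer $x_t$ of the *index* $\mu_R+\sqrt{\beta_t}\,\sigma_R$ and queries the LLM there. It also runs an experiment if $p_\Delta(x_t)>\tau$, where $\tau\in(0,1)$. Both fits are then updated.

This is Algorithm 1 of Chen et al. with the simplifications of their analysis: fixed $\rho$, one point per round and no warm start. When $s=0$, the separate fits agree with the joint GP formulas. When also $k_L=0$, the algorithm is GP-UCB.

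**Regret.** Let $r_t=\max f_R-f_R(x_t)$ and $R_T=\sum_{t\le T}r_t$. Let $\Psi_T$ be the maximum of $\frac12\log\det(I+K/\lambda)$ over Gram matrices $K$ of $k_R$ at $T$ points. Let $V=\max_xk_R(x,x)$.

**Definition.** The noise model is *exact* if $s=0$ and $\nu=N(0,\lambda)$. Otherwise it is *inexact*.

Unless stated otherwise, positive constants $c,C$ depend only on $(\nu,s,\lambda,\tau)$ and may change between occurrences.

## 4 Method

### 4.1 How LABO Counts LLM Noise

The same $\eta$ enters both fits, with opposite signs, but LABO adds their variances as if the errors were independent. For suitably proportional kernels, $\eta$ cancels from $\mu_R$. LABO then becomes GP-UCB with working variance $\lambda+s^2$ (Lemma A.2). The natural choice $\lambda=\sigma_\varepsilon^2+s^2$ therefore overstates the noise by $2s^2$.

### 4.2 Core Tool: Drift of the Surrogate Mean

A true posterior mean is a martingale, so no sampling rule changes its expectation. We give two ways in which LABO's own choices change the expectation of an inexact surrogate mean.

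The first is a choice between two points of equal variance. A Fourier identity and Cramér's theorem show that this creates a nonzero drift whenever the residual noise is not $N(0,\lambda)$. In the remaining inexact case, the shared LLM noise creates one (Lemma A.1).

The second is the decision to stop sampling a point. If the noise variance is overstated, an optional stopping identity shows that the drift is nonnegative for every confidence parameter (Lemma A.3). Drifts created at different times therefore cannot cancel.

### 4.3 Construction Workflow

Both hard instances contain a good point called the *anchor*, many poor points called *decoys*, and a *target*. The target differs from the anchor mainly by a small multiple of $-W$, where $W$ is a normalized sum of the decoys' latent variables.

LABO explores the decoys first. A drift of size $b$ in each of $d$ variables raises its estimate of $W$ by $b\sqrt d$, while the exploration bonus for $W$ is at most $\sqrt{\beta_t}$. For large $d$ the target is never tried, although it beats the anchor with constant probability. In the smooth instance, new decoys become attractive as $\beta_t$ grows, and their drift outpaces the bonus.

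## 5 Theoretical Guarantee

All proofs are in Appendix A.

**Theorem 1 (Every inexact model fails).** *For every inexact noise model there are $c,C>0$ and an integer $q\ge1$ with the following property. Let $C\log(2+\beta_+)\le\beta_-\le\beta_+$ and $r=\beta_+/\beta_-$. There is a KOH prior with*
$$|\mathcal X|\le C\beta_+r^{2q},\qquad V\le C\beta_+,$$
*such that, with probability at least $1/20$, every round is a real experiment and has $r_t\ge cr^{-q}$, for as long as the parameters $\beta_t$ stay in $[\beta_-,\beta_+]$.*

On a finite domain, $\Psi_T\le\frac12|\mathcal X|\log(1+TV/\lambda)$. Taking $r=1$ shows that every constant $\beta$ between $C$ and $c\Gamma/\log(\Gamma T)$ fails on some prior with $\Psi_T\le\Gamma$.

The standard schedule at failure probability $1/T$ is $\beta_t=2\log(|\mathcal X|\pi^2t^2T/6)$. It lies in $[2\log T,10\log T]$ when $t,|\mathcal X|\le T$. It therefore has regret $\Omega(T)$, with probability at least $1/20$, on a prior with $O(\log T)$ points and $\Psi_T=O(\log^2T)$.

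That instance depends on the horizon. The next one does not.

**Theorem 2 (Permanent failure on a smooth prior).** *Suppose*
$$\sigma_\varepsilon^2<\lambda+s^2\qquad\text{and}\qquad \frac{\lambda}{\lambda+s^2}>\tau .$$
*Let $\beta_t=\beta_1+a\log t$, where $a>0$ and $\beta_1$ is large enough in terms of $a$ and the noise model. There is a KOH prior on $[0,1]$, depending on the schedule, with $C^\infty$ kernels and sample paths and with $\Psi_T=O(\log^9T)$, for which the following holds. With probability at least $1/20$, every round is a real experiment and $\inf_{t\ge1}r_t>0$.*

For $s=0$, the noise condition is just $\sigma_\varepsilon^2<\lambda$. For $\lambda=\sigma_\varepsilon^2+s^2$ and LABO's default $\tau=3/4$, it is $0<s^2<\sigma_\varepsilon^2/2$. On these instances the bound in Theorem 5.1 of Chen et al. is $O(\sqrt T\log^5T)$. That logarithmic version is thus false under the sub-Gaussian assumption of their appendix, even with instance-dependent constants.

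**Theorem 3 (Sufficient parameters).** *Let $\mathcal X$ be finite, $p\in(0,1/2)$ and $L=\log(|\mathcal X|T/p)$. Run LABO with a constant parameter $\beta$. Assume either that*

- *(a) the model is exact and $\beta\ge2L$; or*
- *(b) $1+\Psi_T\le cT$ and $\beta\ge C(1+\Psi_T)L$.*

*Then, with probability at least $1-p$,*
$$R_T\le C\sqrt\beta\left(\sqrt{T(1+\Psi_T)}+\sqrt V\,\Psi_T\right).$$

**Corollary 4 (The price of inexactness).** *Let $\mathcal R(n,T)=\inf_{\beta>0}\sup\mathbb E R_T$. The infimum is over constant parameters, and the supremum is over KOH priors with $|\mathcal X|\le n$ and $V\le n$. For $n\ge C$ and $T\ge n^C$,*
$$\mathcal R(n,T)\le C\sqrt{nT}\log T\quad\text{in the exact model},$$
$$cn\sqrt T\le\mathcal R(n,T)\le Cn\sqrt T\log^{3/2}T\quad\text{in every inexact model}.$$

**Remark.** The lower bounds concern LABO and GP-UCB rather than all algorithms. Their kernels are constructed, and we claim nothing about a stationary RBF kernel in fixed dimension. Their largest prior variance grows with the confidence parameter. One can normalize to $V=1$ without changing any decision, by rescaling the functions, the noise and the working variances together.

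## 6 Conclusion

In the worst case over priors, LABO's information-gain confidence parameter can be lowered to a logarithm only in the exact noise model. A correct prior does not protect against the smallest error in the likelihood, and LABO's separate fits introduce such an error whenever the LLM is noisy. It remains open whether a fixed smooth prior can defeat a logarithmic schedule when $s=0$ and the noise is non-Gaussian with the correct variance.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Ben Yahmed, A., Abeille, M., Janz, D., Calauzènes, C. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- Chen, Z., Yuan, X., et al. LABO: LLM-accelerated Bayesian optimization through broad exploration and selective experimentation. arXiv:2605.22054, 2026.
- Chowdhury, S. R., Gopalan, A. On kernelized multi-armed bandits. ICML, 2017.
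- Cramér, H. Über eine Eigenschaft der normalen Verteilungsfunktion. Math. Z. 41, 1936.
- Hamidi, N., Bayati, M. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- Iwazaki, S. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
- Kennedy, M. C., O'Hagan, A. Predicting the output from a complex computer code when fast approximations are available. Biometrika 87, 2000.
- Komlós, J., Major, P., Tusnády, G. An approximation of partial sums of independent RV's, and the sample DF. II. Z. Wahrsch. Verw. Gebiete 34, 1976.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- Nie, X., Tian, X., Taylor, J., Zou, J. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
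- Wang, W., Zhang, X. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, 2023.
- Zheng, Y. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## Appendix A: Proofs

We use three published results.

- **Cramér (1936).** If a sum of two independent random variables is normal, then each is normal, possibly degenerate.
- **Komlós, Major and Tusnády (1976), or KMT.** Partial sums $S_m$ of i.i.d. centered sub-Gaussian variables with variance $\sigma^2$ can be coupled with a Brownian motion $B$ so that, for all $n\ge1$ and $x>0$,
$$\mathbb P\Big(\max_{m\le n}|S_m-\sigma B(m)|>C\log n+x\Big)\le Ce^{-cx}.$$
- **Abbasi-Yadkori et al. (2011, Theorem 1).** Let $z_i$ be predictable vectors, let $\zeta_i$ be conditionally $R$-sub-Gaussian, and put $Q_n=I+\sum_{i\le n}z_iz_i^\top$. With probability at least $1-p$, for all $n$,
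$$\Big\|\sum_{i\le n}z_i\zeta_i\Big\|_{Q_n^{-1}}^2\le R^2\big(\log\det Q_n+2\log(1/p)\big).$$

Since the noise is i.i.d., we may draw it in advance, with one sequence for each point or group of points, and read the next entry at each visit. We specify points by their values of $f_R$. Hats denote surrogate means.

### A.1 The finite instance

Fix an inexact model and write $\zeta=\varepsilon-\eta$ for the residual noise. If $\zeta$ is not $N(0,\lambda)$, put $\kappa=0$. Otherwise $s>0$, and we put $\kappa=(1-\tau)/4$.

A *block* of amplitude $A\ge1$ has independent standard normal variables $u_1,u_2,w$. Each is the sum of an LLM part of variance $\kappa$ and an independent discrepancy part of variance $1-\kappa$. With $u=(u_1-u_2)/\sqrt2$, the block's four points are
$$\text{two probes: }2Au_1,\ 2Au_2,\qquad\text{two twins: }A(w\pm u).$$
To *complete* the block, query both probes and then the twin with sign $S=\operatorname{sign}\hat u$, each at both fidelities. Here $\hat u$ is computed after the probes and is almost surely nonzero. Let $b(A)$ be the expectation of $\hat w$ after completion.

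**Lemma A.1 (Block drift).**

1. *All three queries have $p_\Delta>\tau$.*
2. *After completion, all four points have $\sigma_R\le C$.*
3. *At every stage, $u_1,u_2,w$ and their surrogate means are bounded in absolute value by one random variable $H$ of sub-Gaussian norm at most $C$, uniformly in $A$.*
4. *For some integer $q\ge1$, $A^{2q}b(A)$ has a finite nonzero limit as $A\to\infty$.*

*Proof.* (1) At a probe, $p_\Delta=1-\kappa$. At the twin, $\sigma_\delta^2\ge(1-\kappa)A^2$ and $\sigma_L^2\le2\kappa A^2$. In both cases $p_\Delta\ge1-2\kappa>\tau$.

(2) A queried point has $\sigma_R^2\le\lambda+s^2$. The other twin is a linear combination of the three queried points with coefficients of absolute value at most one.

(3) Each fit is a ridge regression with design matrix $AD$, where $D$ comes from a fixed finite list of matrices of full row rank. The norm of the estimate is at most that of the minimum-norm interpolant, hence at most $C\|y\|/A$. Take $H$ to be $C$ times the sum of the absolute values of the six latent parts and the six noise variables.

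(4) In each nontrivial fit $\bullet\in\{L,\delta\}$, the third observation gives
$$\hat w^\bullet=g_\bullet\big[w^\bullet+S(u^\bullet-\hat u^\bullet)+\text{noise}/A\big].$$
The gain $g_\bullet$ is deterministic and tends to $1$ as $A\to\infty$. Hence
$$b(A)=\sum_\bullet g_\bullet\,\mathbb E[S(u^\bullet-\hat u^\bullet)].$$
Put $v=4A^2$.

*Case $\kappa=0$.* Let $\xi=(\zeta_1-\zeta_2)/\sqrt2$ have characteristic function $\varphi$, and let $y=\sqrt v\,u+\xi$. Then $\hat u=\sqrt v\,y/(v+\lambda)$ and $S=\operatorname{sign}y$. Conditioning on $\xi$ shows that $\mathbb E[Su]$ is $2\sqrt v$ times the density of $y$ at zero. Fourier inversion and the identity $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos ty)t^{-2}dt$ give
$$\mathbb E[Su]=\frac{\sqrt v}{\pi}\int_{\mathbb R}e^{-vt^2/2}\varphi(t)\,dt,\qquad \mathbb E|y|=\frac1\pi\int_{\mathbb R}\frac{1-e^{-vt^2/2}\varphi(t)}{t^2}\,dt .$$
If $\xi$ were $N(0,\lambda)$, then $\hat u$ would equal $\mathbb E[u\mid y]$ and the drift would vanish. Subtract that case and write $F(t)=\varphi(t)-e^{-\lambda t^2/2}$. We obtain
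$$\mathbb E[S(u-\hat u)]=\frac{\sqrt v}{\pi}\int_{\mathbb R}e^{-vt^2/2}F(t)\Big(1+\frac1{(v+\lambda)t^2}\Big)dt .$$
The function $F$ is even, bounded and analytic, and $F(0)=0$. It is not identically zero, since Cramér's theorem would then force $\zeta\sim N(0,\lambda)$. Thus $F(t)\sim c_0t^{2q}$ at zero for some $q\ge1$ and $c_0\ne0$, and $|F(t)|\le Ct^{2q}$ everywhere. Substituting $t=z/\sqrt v$ and using dominated convergence,
$$v^q\,\mathbb E[S(u-\hat u)]\longrightarrow\frac{c_0}{\pi}\int_{\mathbb R}e^{-z^2/2}(z^{2q}+z^{2q-2})\,dz\ne0 .$$

*Case $\kappa>0$.* By Cramér's theorem $\varepsilon$ is normal, so the latent variables and the probe data are jointly normal. Each fit is correctly specified for its own probe data, so $u^\bullet-\hat u^\bullet$ is uncorrelated with $\hat u^\bullet$. Also $u^\bullet$ is independent of the other fit's probe data. For both fits, therefore,
$$\operatorname{Cov}(u^\bullet-\hat u^\bullet,\hat u)=-\operatorname{Cov}(\hat u^L,\hat u^\delta)=\frac{\kappa\sqrt v}{\kappa v+s^2}\cdot\frac{(1-\kappa)\sqrt v}{(1-\kappa)v+\lambda}\,s^2\sim\frac{s^2}{v}.$$
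For centered jointly normal variables, $\mathbb E[e\operatorname{sign}\hat u]=\sqrt{2/\pi}\operatorname{Cov}(e,\hat u)/\sqrt{\operatorname{Var}\hat u}$. Since $\operatorname{Var}\hat u\to1$, the claim holds with $q=1$. ∎

**Proof of Theorem 1.** We first choose a large constant $K$, and then the constant in the hypothesis on $\beta_-$. Until the last paragraph, $C$ does not depend on $K$. Put
$$A=K\sqrt r,\qquad M=\tfrac14A\sqrt{\beta_-}=\tfrac14K\sqrt{\beta_+},\qquad \omega=|b(A)|,\qquad d=\lceil36\beta_+/\omega^2\rceil .$$
By Lemma A.1, $0<\omega\le1/40$ for large $K$. Take $d$ independent blocks and let
$$W=\operatorname{sign}(b(A))\,d^{-1/2}\sum_{i\le d}w_i .$$
Let $Z$ be an independent standard normal variable belonging entirely to $\delta$. Add two points:
$$\text{anchor: }MZ,\qquad\text{target: }(M-\omega^2)Z-\omega W .$$

*A good event.* Let the twins of each block share a noise sequence. The result of completing a block is then fixed in advance. Consider the following events.

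- $Z\in[1,2]$ and $W\le-1/10$.
- All running averages of the anchor's residual noise lie in $[-M/8,M/8]$.
- $\max_iH_i\le\sqrt{\beta_-}/100$ and $\sum_iH_i\le Cd$.
- Completing all blocks gives $\hat W\ge3\sqrt{\beta_+}$.

The first has probability greater than $0.06$. The other three fail with total probability below $0.01$ once the constant in the hypothesis is large. For the second and third, use sub-Gaussian tails and $\log d\le C\log(K(2+\beta_+))$. For the fourth, use Chebyshev's inequality: the mean is $\omega\sqrt d\ge6\sqrt{\beta_+}$ and the variance is at most $C$. We work on the intersection.

*The trajectory.* The anchor has the largest prior variance, so it is selected first. Afterwards, as long as only the anchor and block-completing queries have been selected, the following four facts hold for large $K$.

(i) The anchor's mean is in $[M/2,17M/8]$, and its bonus is at most $\sqrt{\lambda\beta_+}\le M/8$.

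(ii) Since $\hat Z>0$ and the surrogate variance of $W$ is at most one,
$$\text{target's index}-\text{anchor's index}\le\omega(\sqrt{\beta_+}-\hat W).\tag{1}$$
We have $|\hat W|\le C\sqrt d$ and $\omega\sqrt d\le7\sqrt{\beta_+}$, so the right side is at most $M$. The anchor and the target thus both have index below $4M$.

(iii) The values and means of all block points are at most $3A\sqrt{\beta_-}/100<M/8$ in absolute value. A point of a completed block has index at most $M/8+C\sqrt{\beta_+}<M/2$.

(iv) In an incomplete block, an unqueried probe has index $2A\sqrt{\beta_t}$. This exceeds the index of either twin, which is at most $(\sqrt2+0.03)A\sqrt{\beta_t}$. A queried probe has index below $M/2$. After both probes the twins have equal variance, so the twin with sign $S$ has the larger index. That index is at least $A\sqrt{\beta_-}=4M$.

By induction, rounds $2,\dots,3d+1$ complete all the blocks. The right side of (1) is then negative, and querying the anchor does not change $\hat W$. Every later round therefore selects the anchor. All rounds are real experiments, by Lemma A.1(1) and because $p_\Delta=1$ at the anchor.

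*Regret.* Every selected point has value at most $MZ$. The target exceeds this by $\omega(-W-\omega Z)\ge\omega/20$. With $K$ fixed, Lemma A.1 gives $\omega\asymp r^{-q}$. Hence $|\mathcal X|=4d+2\le C\beta_+r^{2q}$ and $V=M^2\le C\beta_+$. ∎

### A.2 The smooth instance

Write $\bar\lambda=\lambda+s^2$.

**Lemma A.2 (Reduction to GP-UCB).** *Let $k_L=(s^2/\bar\lambda)k$ and $k_\delta=(\lambda/\bar\lambda)k$, with $\lambda/\bar\lambda>\tau$. As long as the selected points have $k(x,x)>0$, every round is a real experiment, and LABO coincides with GP-UCB run on $y_R$ with kernel $k$ and working variance $\bar\lambda$.*

*Proof.* Suppose all earlier rounds were real experiments. Scaling a kernel and its noise variance by a common positive factor preserves the regression weights and scales the posterior variance by that factor. Both fits thus use the weights of $(k,\bar\lambda)$, and their data add up to $y_R$. (If $s=0$, the LLM data and fit are zero.) Their variances are the fractions $s^2/\bar\lambda$ and $\lambda/\bar\lambda$ of the variance under $(k,\bar\lambda)$. Hence $p_\Delta=\lambda/\bar\lambda>\tau$, and the induction continues. ∎

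Fix $\varrho\in[0,1)$. For a standard normal $w$ and an independent Brownian motion $B$, put
$$\tilde w(u)=\frac{uw+\varrho B(u)}{1+u},\qquad\tilde w(\infty)=w .$$
The process $B(u)/(1+u)$ is a time-changed Brownian bridge, so $\sup_u|\tilde w(u)|$ has a Gaussian tail. For $G,h>0$, define
$$\vartheta=\inf\{u\ge0:\tilde w(u)+h(1+u)^{-1/2}\le G\},\qquad X(G,h)=\tilde w(\vartheta).$$

**Lemma A.3 (Stopping drift).** *Always $\mathbb EX(G,h)\ge0$. If $G\ge10$ and $2G\le h\le16G$, then $\mathbb EX(G,h)\ge c(1-\varrho^2)/G$, with $c$ absolute.*

*Proof.* If $h\le G$, then $\vartheta=0$ and $X=0$. Otherwise $\vartheta>0$. The true posterior mean of $w$ given the path up to time $u>0$ is
$$m(u)=\frac{uw+\varrho B(u)}{\varrho^2+u}.$$
It is a uniformly integrable martingale, so $\mathbb Em(\vartheta)=0$. (If $\varrho=0$, then $m(\vartheta)=w$.) With $z=1/(1+\vartheta)$ we have $X=m(\vartheta)\big(1-(1-\varrho^2)z\big)$. Therefore
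$$\mathbb EX=(1-\varrho^2)\,\mathbb E\big[m(\vartheta)(G^2/h^2-z)\big].$$
If $\vartheta=\infty$, then $z=0$ and $m(\vartheta)=w\ge G$, so the integrand is positive. If $\vartheta<\infty$, continuity gives $h\sqrt z=G-X>0$. Since $m(\vartheta)X\ge X^2$, the integrand is then
$$m(\vartheta)X(2G-X)/h^2\ge GX^2/h^2 .$$
This proves the first claim.

For the second, consider the event that $w\in[2,3]$ and $\sup_u|B(u)|/(1+u)\le1/2$. It has positive probability. On it, $|\tilde w|\le3.5$, so $\vartheta<\infty$ and $\sqrt{1+\vartheta}=h/(G-X)>\sqrt2$. Thus $\vartheta\ge1$ and $X\ge1/2$. The integrand is at least $1/(1024G)$ on this event. ∎

**Proof of Theorem 2.** All estimates below hold once $\beta_1$ is large enough. Put
$$h_t=\sqrt{\beta_t},\quad J_t=\lfloor\log_2h_t\rfloor,\quad t_0=e^{20h_1},\quad\varrho^2=\sigma_\varepsilon^2/\bar\lambda<1 .$$
Since $h_t\le h_1+\sqrt{a\log t}$,
$$\max(t,t_0)\ge e^{19h_t}\quad\text{for all }t.\tag{2}$$

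**Step 1: the prior.** For each level $j\ge J_1-3$, let $v_j=\exp(-2^j)$ and $c_j=1-2^j\sqrt{v_j}\in(0,1)$. Take independent standard normal variables $Z$ and $w_{ji}$, for $1\le i\le256^j$. Set
$$W=\sum_j32^{-j}\sum_iw_{ji},\qquad\text{so that }\operatorname{Var}W=\sum_j4^{-j}\le1 .$$
Define the following *arms*:
$$\text{anchor: }Z,\qquad\text{beacon: }-\sqrt{t_0}\,Z,\qquad\text{decoys: }c_jZ+\sqrt{v_j}\,w_{ji},\qquad\text{target: }Z-W/t_0 .$$
The beacon's purpose is to reveal $Z$ accurately in the first round.

For each arm $F_\alpha$ other than the anchor, choose a rescaled copy $\phi_\alpha$ of one smooth bump with range $[0,1]$. The supports are disjoint subintervals of $[0,1]$, of length $512^{-j}$ for level-$j$ decoys and $1/4$ for the beacon and the target. Let $k$ be the covariance of
$$f(x)=Z+\sum_\alpha\phi_\alpha(x)(F_\alpha-Z),$$
and split $k$ as in Lemma A.2. The $m$th derivatives of the level-$j$ terms have total size $O(256^j512^{jm}2^j\sqrt{v_j})$ in $L^2$, which is summable for every $m$. So the kernel and the paths are $C^\infty$.

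The terms $\phi_\alpha\sqrt{v_j}w_{ji}$ with $2^j>\log T$ form a process of pointwise variance at most $1/T$. The rest of $f$ has rank $O(\log^8T)$. If $K_2$ and $K_1$ are their respective Gram matrices, then $K\preceq2K_1+2K_2$, and
$$\log\det(I+K/\lambda)\le\log\det(I+2K_1/\lambda)+2\operatorname{tr}K_2/\lambda=O(\log^9T).$$

On each bump the index is a convex function of $\phi_\alpha(x)\in[0,1]$. For the beacon it has a kink. For the other arms it is strictly convex, since the surrogate covariance of $(Z,F_\alpha)$ is nonsingular. It is thus nonconstant and is maximized only at endpoints. So only arms are ever selected, where all points with $f(x)\equiv Z$ count as the anchor. By Lemma A.2, it remains to analyze GP-UCB on the arms.

**Step 2: a good event.** Condition on $Z\in[1,2]$. For a level-$j$ decoy with latent variable $w$ and noise partial sums $S_n$, put
$$u_n=\frac{nv_j}{\bar\lambda},\qquad \bar w_n=\frac{u_nw+\sqrt{v_j}S_n/\bar\lambda}{1+u_n}.$$
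This would be the surrogate mean of $w$ after $n$ visits if $Z$ were known. Apply KMT independently to each decoy. Replacing $S_n$ by its Brownian approximation and rescaling time gives a process $\tilde w$ as in Lemma A.3. Let $G_j=2^jZ+2\cdot4^{-j}$. We require three events.

**(E1)** Every level-$j$ decoy has $\sup|\tilde w|\le j$ and, for all $n\ge0$,
$$|\bar w_n-\tilde w(u_n)|\le4^{-j},\qquad|\tilde w(u_{n+1})-\tilde w(u_n)|\le4^{-j}.$$

**(E2)** The beacon's first noise $\varepsilon_b$ and the anchor's noise sums $S_n^0$ satisfy $\sqrt{t_0}|\varepsilon_b|+|S^0_n|\le(t_0+n)^{2/3}$ for all $n\ge0$.

**(E3)** For every $J\ge J_1$ and every multiple $\bar h$ of $4^{-J}$ in $[2^J-1,2^{J+1}]$,
$$\sum_{j\le J+1}32^{-j}\sum_iX_{ji}(G_j,\bar h)\ge c\,4^J .$$

Each has probability tending to one as $\beta_1\to\infty$, uniformly in $Z\in[1,2]$. For (E2) this follows from sub-Gaussian tails.

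For (E1), the supremum bound fails with probability at most $Ce^{-cj^2}$. KMT and a union bound over $n$ give, with the same failure probability,
$$|\bar w_n-\tilde w(u_n)|\le\frac{C\sqrt{v_j}(j^2+\log n)}{1+u_n}\le4^{-j}\qquad(n\ge1).$$
The increments of $\tilde w$ equal
$$\frac{u_1(w-\tilde w(u_n))+\varrho(B(u_{n+1})-B(u_n))}{1+u_{n+1}}.$$
Their fourth moments sum to at most $Cv_j$, so the increment bound fails with probability at most $C256^jv_j$. These probabilities remain summable in $j$ after multiplication by the number $256^j$ of decoys.

For (E3), every term has nonnegative mean by Lemma A.3. Level $J-3$ alone contributes at least a constant times $8^J2^{-J}=4^J$ to the mean. The terms are independent, with total variance at most $C$. For small $c$, Chebyshev's inequality bounds each failure probability by $C16^{-J}$. There are $O(8^J)$ values of $\bar h$, so the total is $O(2^{-J_1})$.

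**Step 3: the trajectory.** Work on (E1)–(E3). Round 1 selects the beacon, which has the largest variance. We prove by induction that each round $t\ge2$ selects either the anchor or a decoy of level $j\le J_t+1$ whose current visit count $n$ satisfies
$$\tilde w(u_n)+h_t(1+u_n)^{-1/2}\ge2^jZ-2\cdot4^{-j}.\tag{3}$$

Assume this for the rounds before $t$, and write $h=h_t$ and $J=J_t$. For $j\le J+1$ we have $2^j\le2h$ and $\sqrt{v_j}\ge e^{-h}$. By (3) and (E1), every earlier decoy query had $1+u_n\le h^2$. The total number of decoy queries is thus at most
$$\sum_{j\le J+1}256^j(1+\bar\lambda h^2/v_j)\le e^{3h}.\tag{4}$$
By (2) and (4), the anchor's count $n_0$ satisfies $t_0+n_0\ge e^{19h}/2$.

Integrating out the $w_{ji}$ shows that the surrogate precision $\Pi$ of $Z$ is at least $(t_0+n_0)/\bar\lambda$, and that
$$\Pi(\hat Z-Z)=-Z+\frac{S^0_{n_0}-\sqrt{t_0}\,\varepsilon_b}{\bar\lambda}+\sum_{\text{decoys}}\frac{c_j\bar w_n}{\sqrt{v_j}} .$$
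Each decoy is evaluated at its current count, and the last sum is at most $e^{2h}$ in absolute value. By (E2),
$$|\hat Z-Z|+h\Pi^{-1/2}\le e^{-6h}.\tag{5}$$
So the anchor's index is within $e^{-6h}$ of $Z$, and the beacon's index is negative.

A decoy with count $n$ has surrogate mean and variance
$$c_jZ+\sqrt{v_j}\,\bar w_n+\frac{c_j(\hat Z-Z)}{1+u_n},\qquad\frac{v_j}{1+u_n}+\frac{c_j^2}{(1+u_n)^2\Pi}.$$
Its index is therefore within $e^{-6h}$ of
$$Z+\sqrt{v_j}\big[\bar w_n+h(1+u_n)^{-1/2}-2^jZ\big].\tag{6}$$
If a decoy with $j\le J+1$ is selected, comparison with the anchor and (E1) give (3). A decoy with $j\ge J+2$ is unvisited. Its index minus the anchor's is at most $\sqrt{v_j}(h-2^j\hat Z)<0$, so it is not selected.

Estimates (5) and (6) also hold in every earlier round $t'\ge2$, with $h_{t'}$ in place of $h$. Only the target remains to be excluded.

**Step 4: the target is not selected.** For $j\ge J+2$ we have $\hat w_{ji}=0$. For a decoy with $j\le J+1$ and current count $N$, (5) and (E1) give
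$$\hat w_{ji}=\bar w_N-\frac{u_N}{1+u_N}\,\frac{c_j(\hat Z-Z)}{\sqrt{v_j}},\qquad|\hat w_{ji}-\tilde w(u_N)|\le2\cdot4^{-j}.\tag{7}$$
In particular $|\hat W|\le e^h$. The target's index exceeds the anchor's by at most $(h-\hat W)/t_0$. Suppose the target is selected. Then
$$\hat W\le h.\tag{8}$$

There is a round $t'\in[2,t]$ with $h-h_{t'}\le4^{-J}$ in which every index is at most $Z+e^{-5h}$. If $t\le t_0$, take $t'=t$: the target has the largest index, and $t_0\ge e^{19h}$. If $t>t_0$, take the last anchor round. Then $t-t'\le e^{3h}+1$ by (4), and $t\ge e^{19h}$ by (2). Hence $h-h_{t'}\le a\log(t/t')\le4^{-J}$, and (5) in round $t'$ bounds the largest index.

Round $h_{t'}$ down to a multiple $\bar h$ of $4^{-J}$. Fix a decoy with $j\le J+1$, and let $n'\le N$ be its count in round $t'$. By (6) in that round and (E1),
$$\tilde w(u_{n'})+\bar h(1+u_{n'})^{-1/2}\le G_j .$$
Its stopping time for $(G_j,\bar h)$ is thus at most $u_N$. Writing $X=X_{ji}(G_j,\bar h)$, we obtain
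$$\bar h(1+u_N)^{-1/2}\le G_j-X\le G_j+j.\tag{9}$$

If $N=0$, then $\tilde w(u_N)=X=0$. If $N\ge1$, apply (3) to the decoy's last query and use $h-\bar h\le8\cdot4^{-j}$. This gives
$$\tilde w(u_{N-1})\ge G_j-\bar h(1+u_{N-1})^{-1/2}-12\cdot4^{-j}.$$
Now $(1+u_{N-1})^{-1/2}\le(1+u_1)(1+u_N)^{-1/2}$ and $u_1(G_j+j)\le4^{-j}$. Together with (9) and (E1), this yields $\tilde w(u_N)\ge X-14\cdot4^{-j}$.

In both cases (7) gives $\hat w_{ji}\ge X-16\cdot4^{-j}$. Summing and using (E3),
$$\hat W\ge c\,4^J-16\sum_{j\le J+1}2^j>2^{J+1}>h .$$
This contradicts (8) and completes the induction.

**Step 5: regret.** By (E1), $|w_{ji}|\le j<2^jZ$. Every selected arm thus has value at most $Z$. If $W<0$, then $r_t\ge|W|/t_0$ for all $t$. The required events have joint probability at least $\mathbb P(1\le Z\le2)(1/2-o(1))>1/20$. ∎

### A.3 Upper bounds and sharpness

A GP sample path need not have a small RKHS norm, so we first approximate it by a function that does.

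**Lemma A.4 (Confidence under sub-Gaussian noise).** *Let $g\sim\mathcal{GP}(0,k)$ on a finite set $\mathcal X$. Fit it with working variance $\ell>0$ to at most $T$ adaptively chosen observations, whose noise is conditionally $R$-sub-Gaussian given $g$ and the past. Let $\gamma\le T/2$ be the maximal information gain of $T$ points for $(k,\ell)$, and let $p<1/2$. With probability at least $1-3p$, at all stages and all points,*
$$|g(x)-\mu(x)|\le\sqrt{\Gamma}\,\big(\sigma(x)+\sqrt{\ell/T}\big),\qquad\Gamma=C(1+R^2/\ell)(1+\gamma)\log(|\mathcal X|/p),$$
*where $C$ is absolute.*

*Proof.* For the analysis only, select $T$ points by repeatedly maximizing the posterior variance, and observe $g$ there with independent $N(0,\ell)$ noise. Let $g_0$ be the resulting posterior mean and let $e=g-g_0$.

The largest final variance $\bar v$ satisfies $\frac T2\log(1+\bar v/\ell)\le\gamma$, so $\bar v\le4\ell\gamma/T$. Thus, with probability at least $1-p$,
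$$\|e\|_\infty^2\le8\ell\gamma\log(|\mathcal X|/p)/T .$$

Let $\kappa_i$ be the eigenvalues of the auxiliary Gram matrix, and put $a_i=\kappa_i/(\kappa_i+\ell)$. Then $\|g_0\|_k^2$ has the law of $\sum a_iN_i^2$ with independent standard normal $N_i$. Since $a_i\le1$ and $\sum a_i\le2\gamma$,
$$\mathbb Ee^{\|g_0\|_k^2/4}=\prod_i(1-a_i/2)^{-1/2}\le e^\gamma .$$
So $\|g_0\|_k^2\le4(\gamma+\log(1/p))$ with probability at least $1-p$.

Write $k(x,y)=\psi(x)^\top\psi(y)$ and $g_0=\theta^\top\psi$, with $\|\theta\|=\|g_0\|_k$. For the actual observations, with noise $\zeta_i$, let $Q=I+\ell^{-1}\sum\psi(x_i)\psi(x_i)^\top$. Then $\sigma(x)=\|\psi(x)\|_{Q^{-1}}$ and
$$\mu(x)-g_0(x)=\psi(x)^\top Q^{-1}\Big(-\theta+\ell^{-1}\sum\psi(x_i)e(x_i)+\ell^{-1}\sum\psi(x_i)\zeta_i\Big).$$
The first two terms in parentheses have $Q^{-1}$-norms at most $\|\theta\|$ and $\sqrt{T/\ell}\,\|e\|_\infty$. By the self-normalized bound, with probability at least $1-p$ the third has norm at most $R\sqrt{2(\gamma+\log(1/p))/\ell}$ at all stages. Apply Cauchy–Schwarz and add $|e(x)|$. ∎

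**Proof of Theorem 3.** We first show that, with probability at least $1-p$,
$$|f_R-\mu_R|\le\sqrt\beta\,\sigma_R+C\sqrt{\beta/T}\quad\text{at all points and in all rounds }t\le T.\tag{10}$$

In case (a), the likelihood factorizes into exact observations of $f_L$ and $N(0,\lambda)$-noisy observations of $\delta$. The surrogate is the true posterior, and a union bound gives (10).

In case (b), the gate is decided before the round's noise is seen, so Lemma A.4 applies to $\delta$ with $\gamma\le\Psi_T$. If $s>0$, it applies to $f_L$ with $\gamma\le\max(1,\lambda/s^2)\Psi_T$. If $s=0$, condition on $\delta$ and all experimental noise. The fit of $f_L$ is then its true posterior, and a union bound applies. Adding the two bounds, each at failure probability $p/2$, gives (10).

On (10), $r_t\le2\sqrt\beta\,\sigma_R(x_t)+C\sqrt{\beta/T}$. The gate gives $\sigma_R\le\sigma_\delta/\sqrt\tau$ in rounds with an experiment, and $\sigma_R\le\sigma_L/\sqrt{1-\tau}$ in the others.

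Posterior variances increase with the working noise variance, and both working variances are at most $\bar\lambda$. For either fit, the determinant chain rule thus gives
$$\sum\log\big(1+\sigma^2(x_t)/\bar\lambda\big)\le2\Psi_T$$
over the rounds that update it. At most $4\Psi_T$ of these rounds have $\sigma^2(x_t)>\bar\lambda$, and each has $\sigma(x_t)\le\sqrt V$. Over the remaining rounds, Cauchy–Schwarz gives $\sum\sigma(x_t)\le2\sqrt{\bar\lambda T\Psi_T}$. Summing proves the theorem. ∎

**Proof of Corollary 4.** All priors in the class have $\Psi_T\le Cn\log T$. Apply Theorem 3 with $p=(nT)^{-2}$, taking $\beta=C\log T$ in the exact case and $\beta=Cn\log^2T$ otherwise. By Cauchy–Schwarz, the failure event contributes at most $2T\sqrt{nVp}\le2$ to $\mathbb ER_T$. This gives both upper bounds.

For the lower bound, fix a large $C_0$ and a small $c_0$, and consider three ranges.

*Range $C_0\log n\le\beta\le c_0n$.* Theorem 1 with $r=1$ gives a prior in the class with $\mathbb ER_T\ge cT$.

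*Range $\beta<C_0\log n$.* Take $k_L=0$ and two points with values $MZ$ and $Z'$, where $Z,Z'$ are independent standard normal and $M^2=C_0\log n$. With probability at least $n^{-C}$, we have $Z\in[4,5]$ and $Z'\ge5M+1$, and all running noise averages at the first point lie in $[-M,M]$. The first point is selected first, and its mean stays above $3M/2>\sqrt\beta$. The second is never selected. Hence $\mathbb ER_T\ge Tn^{-C}$, which exceeds $n\sqrt T$ when $T$ is at least a large enough power of $n$.

*Range $\beta>c_0n$.* Take $k_L=0$ and $n$ independent values $\theta_i$ of variance $v=D^2/\log n$, where $D=n/\sqrt T$. Let $S_{i,m}$ be the residual noise sums. With probability at least $1/2$, all of the following hold:

- $\max_i\theta_i\ge D$ and $\max_i|\theta_i|\le2D$;
- at least $n/3$ of the values are negative;
- $|S_{i,m}|\le CD(m+\lambda/v)$ for all $i$ and $m$.

The last item follows from the exponential supermartingale bound $\mathbb P(\exists m:S_m\ge x+ym)\le e^{-2xy/R^2}$ for $R$-sub-Gaussian increments.

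On this event, all surrogate means $(m\theta_i+S_{i,m})/(m+\lambda/v)$ are at most $CD$ in absolute value. Some point is queried at least $T/n$ times. At its last query it has the largest index, so every point then has
$$\sigma_R\le\sqrt{2\lambda n/T}+CD/\sqrt\beta\le C\sqrt{n/T}.$$
A point with $m$ visits has $\sigma_R^{-2}=T\log n/n^2+m/\lambda$. For large $n$, every point therefore has at least $cT/n$ visits. The negative points alone contribute regret at least $(n/3)(cT/n)D=cn\sqrt T/3$. ∎
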